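\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,esint}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}\newtheorem{remark}[lemma]{Remark}
\def\O{\Omega}\def\n{\nabla}\def\e{\varepsilon}\def\R{\mathbb R}
\def\V{\mathcal V}\def\Q{\mathcal Q}\def\G{\mathcal G}\def\Si{\mathcal S}
\def\dd{\mathsf d}\def\1{\mathds 1}

\begin{document}
\title{Quantitative bathtub principle for switching functions, Absence of chattering\\ \&\\ Regularity of optimal sets in parabolic bilinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regularity of time-dependent optimal controls for the equation $\partial_ty-\Delta y=\V y+f(t,x,y)$. The control satisfies $0\le\V\le1$, its integral over space and time is prescribed, and the criterion is increasing in $y$. Examples are the final mass for the linear equation and the total population for the logistic one. We prove that every optimal control is the characteristic function of a set of locally finite perimeter in space-time. This holds in every dimension, with no non-degeneracy assumption, genericity or penalisation. In particular optimal controls do not chatter: on a compact subinterval of $(0,T)$, the number of switches at $x$ is locally integrable in $x$. We also prove that, at almost every time, the free boundary is regular outside a set of zero $(d-2)$-dimensional measure, and so everywhere if $d\le2$. The starting point is that the switching function of a maximiser always satisfies a quantitative bathtub principle.
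\end{abstract}

\section{Introduction}
\subsection{General setting and structure of the article}

The aim of this article is to show that, in parabolic bilinear control, optimality forces a \emph{quantitative bathtub principle}, and that this principle forces the \emph{regularity of the optimal control}. We first introduce the notions involved.

\paragraph{Bilinear optimal control problems}
We consider problems of the form
\begin{equation}\tag{$\mathbf O$}\label{O}
\sup_{\V\text{ under $L^\infty$ and $L^1$ constraints}}\ \iint j(y)+\int g(y(T)),\qquad \partial_ty-\Delta y=\V y+f(y),
\end{equation}
where $y$ is a population density and $\V=\V(t,x)$ a distribution of resources. Explicit solutions are known in radial situations \cite{ATL}. For the linear equation in a general domain, Mazari and Ruiz-Balet \cite{MRB} proved a turnpike theorem: if the optimal sets of a static spectral problem are smooth and non-degenerate, then optimal controls are close to them in $L^1$ for most times. Such an estimate says nothing about the regularity of the control itself.

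For increasing criteria, optimal controls are \emph{bang-bang}, that is, $\V^*=\1_E$. This was proved by Mazari, Nadin and Privat \cite{MNP} in the elliptic case, and by Mazari-Fouquer for parabolic equations, first with static controls \cite{M1}, then with time-dependent controls constrained at each time \cite{M2}. These theorems produce a set $E$ which is only measurable. We know of no general result on the regularity of $E$ when it depends on time.

\paragraph{Chattering}
A bang-bang control \emph{chatters} if it switches infinitely often in a bounded time interval. Optimal controls can do so, as Fuller discovered \cite{Fuller}, and the phenomenon is robust \cite{Kupka,ZB}. The usual remedy is to add the total variation of the control to the cost \cite{CGPT,CKK}. We show that \eqref{O} needs no such term.

\paragraph{Quantitative bathtub principles}
The set $E$ is a superlevel set $\{\rho>\mu\}$ of a \emph{switching function} $\rho$. A quantitative bathtub principle is an inequality
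$$\iint\rho\,(\V^*-\V)\ge c\|\V^*-\V\|_{L^1}^2 .$$
In \cite{MRB} it is proved for functions whose gradient does not vanish on the relevant level set. It also follows from the bound $|\{|\rho-\mu|\le\e\}|\le C\e$. This bound is the standard \emph{structural assumption} in the stability and numerical analysis of bang-bang problems \cite{WW,DH,CWW}. Here we prove it for every local maximiser.

\paragraph{Unstable free boundary problems}
Static versions of \eqref{O} lead to equations such as $-\Delta\psi=\1_{\{\psi>0\}}$. Monneau and Weiss \cite{MW} used the second variation, which involves the measure $|\n\psi|^{-1}\mathcal H^{d-1}$ on the free boundary, to exclude singular points of planar minimisers. Chanillo, Kenig and To \cite{CKT} treated composite membranes. Ferreri, Mazari-Fouquer and Prunier \cite{FMP} recently developed a regularity theory for elliptic bilinear control. The same measure plays a central role below. However, the model equation for time-dependent controls is
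\begin{equation}\label{model}
\psi=\big[(\partial_t-\Delta)^{-1}+(-\partial_t-\Delta)^{-1}\big]\1_{\{\psi>0\}} .
\end{equation}
It couples the past and the future, and we know of no monotonicity formula for it. Our proofs use no blow-up analysis. That stability alone can bound a perimeter is known for nonlocal minimal surfaces, from the work of Cinti, Serra and Valdinoci \cite{CSV}; our argument is different.

\paragraph{Structure of the article}
\begin{itemize}
\item Subsection \ref{main} presents the problem and the three theorems.
\item Section \ref{S1} proves Theorem \ref{T1}, the bathtub principle.
\item Section \ref{S2} proves Theorem \ref{T2}, the perimeter bound, which is our main result.
\item Section \ref{S3} proves Theorem \ref{T3}, on the singular set.
\item The Appendix contains two technical proofs and an example.
\end{itemize}

\subsection{Presentation of the problem and main results}\label{main}
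\subsubsection{The optimal control problem \& the quantitative bathtub principle}

\paragraph{The optimisation problem}
Let $\O\subset\R^d$, $d\ge1$, be a bounded connected $\mathcal C^2$ domain, let $T>0$ and $\Q:=(0,T)\times\O$. Fix $y_0\in L^\infty(\O)$ with $y_0\ge0$, $y_0\ne0$. The state $y_\V$ solves
\begin{equation}\label{state}
\partial_ty-\Delta y=\V y+f(t,x,y)\ \text{ in }\Q,\qquad y(0,\cdot)=y_0,
\end{equation}
with homogeneous Dirichlet or Neumann conditions. For $V_0\in(0,|\O|)$ let
\begin{equation}\tag{$\mathbf{Adm}$}
\mathcal M_T:=\Big\{0\le\V\le1,\ \iint_\Q\V=V_0T\Big\}.
\end{equation}
The problem is
\begin{equation}\tag{$\mathbf P_T$}\label{P}
\fbox{$\displaystyle\max_{\V\in\mathcal M_T}\ J(\V):=\iint_\Q j(t,x,y_\V)+\int_\O g(x,y_\V(T,x))\,dx.$}
\end{equation}

\paragraph{Assumptions on the data}
The functions $f,j,g$ are $\mathcal C^2$ for $(t,x,y)\in[0,T]\times\overline\O\times[0,\infty)$, and
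\begin{gather}
f(t,x,0)\ge0,\qquad f(t,x,y)\le C(1+y),\tag{$\mathbf A_1$}\label{A1}\\
\partial_yj\ge0,\quad\partial_yg\ge0,\quad\text{and one of the two is positive whenever }y>0.\tag{$\mathbf A_2$}\label{A2}
\end{gather}
The choice $f=j=0$, $g=y$ gives the equation and the criterion of \cite{MRB}. The choice $f=-y^2$, $j=y$, $g=0$ gives the total population of the logistic model. Maximisers exist by the direct method. Some assumption such as \eqref{A2} is needed, since any control is optimal for tracking its own trajectory.

Throughout the article \eqref{A1}--\eqref{A2} hold, $\V^*$ is a \emph{local maximiser of \eqref{P} in the $L^1$ topology}, and $y=y_{\V^*}$. The adjoint state $p$ solves, with the same boundary condition,
\begin{equation}\label{adj}
-\partial_tp-\Delta p=(\V^*+\partial_yf)\,p+\partial_yj,\qquad p(T,\cdot)=\partial_yg(\cdot,y(T,\cdot)).
\end{equation}
The first-order conditions give a constant $\mu>0$ such that
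\begin{equation}\label{first}
\V^*=1\text{ a.e. on }E:=\{yp>\mu\},\qquad\V^*=0\text{ a.e. on }\{yp<\mu\}.
\end{equation}

\paragraph{Statement of the result}
\begin{theorem}\label{T1}
For every compact set $K\subset\Q$ there exist $C,c>0$ such that
\begin{equation}\label{level}
\forall\e>0,\qquad\big|K\cap\{|yp-\mu|\le\e\}\big|\le C\e .
\end{equation}
Consequently $\V^*=\1_E$, and $\iint_\Q yp\,(\V^*-\V)\ge c\|\V^*-\V\|_{L^1(K)}^2$ for all $\V\in\mathcal M_T$.
\end{theorem}

\subsubsection{The optimal set \& its regularity}
Our main question is:
\begin{equation}\tag{$\mathbf Q_1$}\text{\emph{Can the optimal set have infinite perimeter, or the optimal control chatter?}}\end{equation}

\begin{theorem}\label{T2}
The set $E$ has locally finite perimeter in $\Q\subset\R^{1+d}$. In particular, let $0<t_1<t_2<T$, let $\omega\Subset\O$ be open, and let $E(t)$ be the section of $E$ at time $t$. Let $N(x)$ be the number of switches of $\V^*(\cdot,x)$ in $(t_1,t_2)$, that is, its essential variation. Then
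$$\int_{t_1}^{t_2}\operatorname{Per}(E(t);\omega)\,dt+\int_\omega N(x)\,dx<\infty .$$
For Dirichlet conditions one can take $\omega=\O$.
\end{theorem}

Next, define the \emph{singular set}
$$\Si:=\{(t,x)\in\Q:\ yp=\mu,\ \n(yp)=0\},\qquad\Si(t):=\{x:(t,x)\in\Si\}.$$
It is closed in $\Q$. By the implicit function theorem, $\O\cap\partial E(t)\setminus\Si(t)$ is a $\mathcal C^{1,\gamma}$ hypersurface for every $\gamma<1$, which locally depends continuously on $t$.
\begin{equation}\tag{$\mathbf Q_2$}\text{\emph{How large can the singular set be?}}\end{equation}

\begin{theorem}\label{T3}
The set $\Si$ has parabolic Hausdorff dimension at most $d$ (that of $\Q$ is $d+2$). Moreover:
\begin{enumerate}
\item if $d=1$, then $\Si(t)=\emptyset$ outside a set of times of dimension at most $1/2$;
\item if $d\ge2$, then $\mathcal H^{d-2}(\Si(t))=0$ for almost every $t$.
\end{enumerate}
In particular, for Dirichlet conditions in the plane, there is an open set of times of full measure on which $\partial E(t)$ is a finite union of disjoint closed $\mathcal C^{1,\gamma}$ curves.
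\end{theorem}

\begin{remark}[Regarding sharpness]\label{sharp}
In Appendix \ref{example} the unique maximiser is $\1_{\{t<t_0\}}$, and $\Si=\{t_0\}\times\O$. Thus optimal controls need not be continuous in time with values in $L^1$, and the dimension $d$ is attained.
\end{remark}

\begin{remark}[Comment on the constraint]
The proofs are local. They apply in any cylinder $(t_1,t_2)\times\omega$, with $\omega$ connected, in which $\V^*$ is not identically $0$ or $1$ and is optimal for compactly supported variations of zero integral. This covers controls acting on a subdomain, and a linear price in place of the budget. It also covers separate budgets for arbitrarily short periods, inside each period.

The constraint of \cite{MRB,M2}, where $\int_\O\V(t,\cdot)$ is fixed at every instant, is \emph{not} covered. For it we only obtain a conditional result, see Remark \ref{instant}.
\end{remark}

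\paragraph{Notational conventions}
\begin{itemize}
\item Points are $z=(t,x)$, and $\n,\Delta,D^2$ act on $x$. The parabolic distance is $\dd(z,z')=\max(|t-t'|^{1/2},|x-x'|)$, with open balls $Q_r(z)$. The norms $\|\cdot\|_q$ are in space-time.
\item $G=(\partial_t-\Delta+1)^{-1}$ on $\R^{1+d}$, and $G^*$ is its adjoint. Both are contractions from $L^2H^{-1}$ to $L^2H^1$. The kernel $\G(t,x)=\1_{\{t>0\}}(4\pi t)^{-d/2}e^{-t-|x|^2/4t}$ of $G$ satisfies
\begin{equation}\label{kernel}|\partial_t^k\n^l\G(z)|\le C_{k,l}\,\dd(z,0)^{-d-2k-l}.\end{equation}
\item For $h\in L^2(\R^{1+d})$ we use the Hilbert norm
$$\|h\|_*^2:=\iint h\,Gh=\|Gh\|_{L^2H^1}^2=\|G^*h\|_{L^2H^1}^2=\iint\frac{(1+|\xi|^2)\,|\hat h(\tau,\xi)|^2}{(1+|\xi|^2)^2+\tau^2}\,d\tau\,d\xi .$$
\item From now on we write $\V$ for $\V^*$. A function $h$ is \emph{feasible} if $0\le\V+h\le1$.
\end{itemize}

\section{Proof of Theorem \ref{T1}: A quantitative bathtub principle}\label{S1}
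\subsection{Structure of the proof}
\begin{itemize}
\item \underline{Step 0:} We collect standard facts on the optimality system.
\item \underline{Step 1:} We show that the first-order loss caused by a perturbation controls its norm $\|\cdot\|_*$, up to an $L^1$ error.
\item \underline{Step 2:} We show that a budget defect $m$ can be repaired at cost $O(m^2)$.
\item \underline{Step 3:} We absorb both errors by working in a small ball.
\end{itemize}

\subsection{Step 0: Technical preliminaries}
By comparison, the states are bounded uniformly with respect to the control. They all lie above the state associated with the control $0$, which is positive in $\Q$. By \eqref{A2}, $p$ is bounded and positive in $\Q$. Interior estimates \cite{LSU} bound $p$ and all the states in $W^{2,1}_q$ on compact subsets of $\Q$, for every $q<\infty$. They are therefore locally bounded in $\mathcal C^{1+\gamma,(1+\gamma)/2}$ for every $\gamma<1$.

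Let $h$ be feasible and $w:=y_{\V+h}-y$. Then
$$\partial_tw-\Delta w-(\V+\partial_yf)w=h(y+w)+O(w^2).$$
Comparison and duality with \eqref{adj} give
\begin{gather}
|w(t)|\le C\int_0^te^{(t-t')\Delta_\O}|h(t')|\,dt',\label{duh}\\
J(\V+h)-J(\V)=\iint_\Q hp\,(y+w)+O\big(\|w\|_2^2+\|w(T)\|_{L^2(\O)}^2\big).\label{exp}
\end{gather}
Replacing $h$ by $\theta h$ and letting $\theta\to0$, we see that $\V$ maximises $\mathcal W\mapsto\iint yp\,\mathcal W$ in $\mathcal M_T$. This gives \eqref{first}. We have $\mu>0$ because $yp>0$ and $\V\not\equiv1$.

We set
$$\alpha:=\log y,\qquad\beta:=\log p,\qquad\psi:=\alpha+\beta-\log\mu,\qquad\ell(h):=\iint|h||\psi|.$$
On compact sets $|\psi|$ is comparable to $|yp-\mu|$. The functions $\alpha,\beta$ belong to $W^{2,1}_{q,\rm loc}$ for all $q<\infty$ and satisfy
\begin{equation}\label{ab}
\partial_t\alpha-\Delta\alpha=\V+|\n\alpha|^2+\frac fy,\qquad-\partial_t\beta-\Delta\beta=\V+|\n\beta|^2+\partial_yf+\frac{\partial_yj}p .
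\end{equation}
We will repeatedly use the following well-known form of the bathtub principle.

\begin{lemma}\label{bath}
If $|U\cap\{|\psi|\le\e\}|\le L\e$ for all $\e>0$, and if $|h|\le1$, then $\big(\iint_U|h|\big)^2\le4L\iint_U|h||\psi|$.
\end{lemma}
\begin{proof}
We have $\iint_U|h|\le L\e+\e^{-1}\iint_U|h||\psi|$. Optimise in $\e$.
\end{proof}

\subsection{First step: A second-order inequality}
That $J$ is convex at high frequencies is the key observation of \cite{MNP,M1,M2}. We need a version of it for perturbations of finite amplitude.

\begin{lemma}\label{second}
Let $K\subset\Q$ be compact. If $h$ is feasible, supported in $K$, of zero integral and small enough in $L^1$, then
$$\|h\|_*^2\le C_K\big(\ell(h)+\|h\|_1^2\big).$$
\end{lemma}
\begin{proof}
Take $\zeta\in\mathcal C_c^\infty(\Q;[0,1])$ equal to $1$ near $K$. By \eqref{duh} and the Gaussian upper bound for the heat kernel of $\O$ \cite{Davies},
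\begin{equation}\label{off}
\sup_t\|w(t)\|_{L^1(\O)}\le C\|h\|_1,\qquad|w|\le C\|h\|_1\ \text{ on }\{\zeta\neq1\}\text{ and at }t=T.
\end{equation}
Let $v:=\log(y_{\V+h}/y)$. On the support of $\zeta$, the functions $v$ and $\n v$ are uniformly bounded and $|v|$ is comparable to $|w|$. Since $\iint h=0$,
$$\iint hp\,(y+w)=\iint h\,yp\,e^v=\mu\iint h(e^v-1)+O(\ell(h)).$$
Optimality and \eqref{exp} therefore give
\begin{equation}\label{s1}
\iint h(e^v-1)\le C\big(\ell(h)+\|w\|_2^2+\|h\|_1^2\big).
\end{equation}
On the support of $\zeta$ we have
\begin{equation}\label{eqv}
\partial_tv-\Delta v=h+|\n v|^2+2\n\alpha\cdot\n v+O(|v|).
\end{equation}
Multiply by $\zeta^2(e^v-1)$ and integrate. The two terms which are quadratic in $\n v$ combine into $\zeta^2|\n v|^2$, so
$$\|\zeta\n v\|_2^2\le\iint h(e^v-1)+C\|w\|_2\|\zeta\n v\|_2+C\|w\|_2^2 .$$
By \eqref{off}, $\|w\|_2\le C\|\zeta v\|_2+C\|h\|_1$ and $\|v\n\zeta\|_2\le C\|h\|_1$. With \eqref{s1} we obtain
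$$\|\zeta v\|_{L^2H^1}^2\le C\big(\ell(h)+\|\zeta v\|_2^2+\|h\|_1^2\big).$$
Nash's inequality and \eqref{off} give $\|\zeta v\|_2^2\le\theta\|\n(\zeta v)\|_2^2+C_\theta\|h\|_1^2$ for every $\theta>0$. The term $\|\zeta v\|_2^2$ can thus be absorbed.

Finally, \eqref{eqv} gives $(\partial_t-\Delta+1)(\zeta v)=h+F$. Since $\n v$ is bounded, $\|F\|_{L^2H^{-1}}\le C\|\zeta v\|_{L^2H^1}+C\|h\|_1$. The lemma follows from $Gh=\zeta v-GF$.
\end{proof}

\subsection{Second step: Restoring the constraint}
\begin{lemma}\label{reservoir}
For each $z_0\in\Q$ there are a compact set $K_0\subset\Q\setminus\{z_0\}$ and $C>0$ with the following property. For every real $m$ with $|m|$ small enough, there is a feasible $k$ of constant sign, supported in $K_0$, such that $\iint k=m$ and $\ell(k)\le Cm^2$.
\end{lemma}
\begin{proof}
If $\V$ is constant, then $0<\V<1$ and $\psi\equiv0$, and the claim is clear. Otherwise there is a coordinate direction $e$ of $\R^{1+d}$ such that $\partial_e\V\ne0$ as a distribution and $\partial_e\psi$ is locally bounded. Indeed, if $\n\V\ne0$ we take a space direction. If $\V$ depends only on $t$, we take the time direction and apply Schauder estimates to $\alpha-\int_0^t\V$ and $\beta+\int_0^t\V$.

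Almost every line parallel to $e$ misses $z_0$. Hence there is $\chi\in\mathcal C_c^\infty(\Q\setminus\{z_0\})$ with $\iint\V\partial_e\chi\ne0$. For small $s>0$ it follows that
$$\iint_{\operatorname{supp}\chi}|\V(z+se)-\V(z)|\,dz\ge2cs .$$
Where the integrand is not zero, \eqref{first} gives $\psi(z)\psi(z+se)\le0$, so $|\psi|\le Cs$ at both points. Let $K_0\subset\Q\setminus\{z_0\}$ be a compact neighbourhood of $\operatorname{supp}\chi$, and let $U_s:=K_0\cap\{|\psi|\le Cs\}$. For $a,b\in[0,1]$ we have $|a-b|\le\min(a+b,\,2-a-b)$. Therefore
$$\iint_{U_s}\V\ge cs,\qquad\iint_{U_s}(1-\V)\ge cs .$$
Take $s=|m|/c$, and let $k$ be the appropriate multiple of $(1-\V)\1_{U_s}$ or of $-\V\1_{U_s}$.
\end{proof}

\subsection{Third step: Proof of Theorem \ref{T1}}
\begin{proof}[Proof of Theorem \ref{T1}]
Fix $z_0=(t_0,x_0)$ and the set $K_0$ of Lemma \ref{reservoir}. Fix $r_0\le1$ with $\overline{Q_{r_0}(z_0)}\subset\Q\setminus K_0$. Let $r\le r_0$ be small, and let $h$ be feasible, of constant sign and supported in $Q_r(z_0)$. Take $k$ from Lemma \ref{reservoir} with $\iint k=-\iint h$.

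The supports of $h$ and $k$ are a fixed distance apart, so \eqref{kernel} gives $\|h+k\|_*^2\ge\|h\|_*^2-C\|h\|_1^2$. Lemma \ref{second}, applied to $h+k$, yields
$$\|h\|_*^2\le C\ell(h)+C\|h\|_1^2,$$
with $C$ independent of $r$.

On the other hand, at time $t_1=t_0+2r^2$ we have $|Gh|\ge cr^{-d}\|h\|_1$ on $B_r(x_0)$, because $h$ has a sign. The energy identity on $(t_1,\infty)$ gives
$$\|h\|_*^2\ge\tfrac12\|Gh(t_1)\|_{L^2(\R^d)}^2\ge cr^{-d}\|h\|_1^2 .$$
We fix $r$ small enough and obtain $\|h\|_1^2+\|h\|_*^2\le C\ell(h)$.

Let $U=Q_r(z_0)\cap\{|\psi|\le\e\}$. Apply this to $h=(1-\V)\1_U$ and to $h=-\V\1_U$. In both cases $\ell(h)\le\e\|h\|_1$, so $\|h\|_1+\|h\|_*\le C\e$. Now cover $K$ by finitely many such balls. Since $\G\ge0$, the norm $\|\cdot\|_*$ is monotone on non-negative functions, and we find
\begin{equation}\label{level2}
\big|K\cap\{|\psi|\le\e\}\big|+\big\|\1_{K\cap\{|\psi|\le\e\}}\big\|_*\le C_K\,\e .
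\end{equation}
This proves \eqref{level}, and hence $\V=\1_E$. For $\mathcal W\in\mathcal M_T$ we have $\iint yp(\V-\mathcal W)=\iint|yp-\mu||\V-\mathcal W|$, so the last claim follows from Lemma \ref{bath}.
\end{proof}

\section{Proof of Theorem \ref{T2}: Absence of chattering}\label{S2}
\subsection{Structure of the proof}
\begin{itemize}
\item \underline{Step 0:} We bound the perimeter in space, and we approximate $\n\psi$ by affine maps.
\item \underline{Step 1:} We prove a packing estimate near the points where $\n\psi$ is small.
\item \underline{Step 2:} For the time increment $h$ of $\V$, we bound $\ell(h)$ by $\|h\|_*^2$.
\item \underline{Step 3:} We bound $\|h\|_*^2$ by a \emph{small} multiple of $\ell(h)$.
\item \underline{Step 4:} We conclude by absorption.
\end{itemize}

\paragraph{Heuristics for the proof}
Let $h=\V(t+s,x)-\V(t,x)$. We want $\|h\|_1\le Cs$. This would follow from \eqref{level2} if $\partial_t\psi$ were bounded. But \eqref{model} only makes $\psi$ log-Lipschitz in time, which gives $\|h\|_1\le Cs|\log s|$. This is exactly the behaviour of a control whose switching times accumulate geometrically, as in Fuller's example. The whole problem is to remove the logarithm.

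To do so we decompose $\|h\|_*$ according to position and scale $r$. Where $|\n\psi|\ge\Lambda r$, the bathtub principle holds at scale $r$ with a constant of order $1/\Lambda$. Elsewhere, a contribution can only appear if $\V$ oscillates in space at scale $r$. It then comes with a piece of free boundary on which $\n\psi$ is small, and \eqref{level2} limits the total amount of such pieces over all scales.

\subsection{Step 0: Technical preliminaries}
By \eqref{level2}, the measures $\sigma_\e:=(2\e)^{-1}\1_{\{|\psi|\le\e\}}\,dz$ converge vaguely, along a sequence $\e\to0$, to a Radon measure $\sigma$ on $\Q$. The functions $\min(1,(\frac12+\frac\psi{2\e})_+)$ converge to $\V$ almost everywhere, and their gradients have modulus $|\n\psi|\sigma_\e$. Since $\n\psi$ is continuous, $\n\V$ is a Radon measure and
\begin{equation}\label{space}
|\n\V|\le|\n\psi|\,\sigma .
\end{equation}
By slicing \cite{AFP}, $|\n\V|=dt\otimes|\n\V(t,\cdot)|$. This proves the spatial part of Theorem \ref{T2}.

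Fix $z_0$ and $R\le1$ with $\overline{Q_{10R}(z_0)}\subset\Q$, and write $Q_\rho:=Q_\rho(z_0)$. Constants may now depend on $z_0$ and $R$. For $z\in Q_{5R}$ and $0<r\le R$, let $A_{z,r}$ be the orthogonal projection of $\n\psi$, in $L^2(Q_{3r}(z))$, onto the maps which are affine in $x$ and \emph{independent of $t$}. Set
$$H_r(z):=1+|DA_{z,r}|.$$

\begin{lemma}\label{zyg}
For $z,z'\in Q_{5R}$ and $0<r'\le r\le R$:
\begin{enumerate}
\item[(i)] $|\n\psi-A_{z,r}|\le C_0r$ on $Q_{3r}(z)$.
\item[(ii)] $H_{r'}(z)\le C(r/r')^{1/2}H_r(z)$. If $\dd(z,z')<2r$, then $H_r(z')\le CH_r(z)$.
\item[(iii)] Let $L\ge1$ and $z=(t,x)$. If $|A_{z,r}|\le Lr$ at some point of $B_r(x)$, and $\dd(z,z')<2r$, then $|\n\psi(z')|\le CLrH_r(z')$.
\end{enumerate}
\end{lemma}
This is the classical Zygmund regularity for the heat equation with bounded right-hand side. We prove it in Appendix \ref{appz}.

\subsection{First step: A packing estimate}
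\begin{proposition}\label{pack}
For every $L\ge1$,
$$\int_0^R\int_{Q_{5R}}\frac{\1_{\{|\n\psi|\le LrH_r\}}}{H_r}\,d|\n\V|\,\frac{dr}{r^2}\le CL .$$
\end{proposition}
\begin{proof}
Fix $z$ with $\n\psi(z)\ne0$. Let $Z$ be the set of $r\le R$ such that $|\n\psi(z)|\le LrH_r(z)$. If $r_1\in Z$ and $r\ge r_1$, Lemma \ref{zyg}(ii) gives
$$rH_r(z)\ge c\,(r/r_1)^{1/2}\,r_1H_{r_1}(z)\ge c\,(r/r_1)^{1/2}\,|\n\psi(z)|/L .$$
Hence $\int_{r_1}^R\frac{dr}{r^2H_r(z)}\le CL/|\n\psi(z)|$. Letting $r_1$ tend to $\inf Z$, we get the same bound for the integral over $Z$. By \eqref{space}, $|\n\V|$ does not charge $\{\n\psi=0\}$, and the double integral is at most $CL\,\sigma(Q_{5R})$.
\end{proof}

\subsection{Second step: An energy estimate for time increments}
Let $0<s<R^2$, and write $\delta u(t,x):=u(t+s,x)-u(t,x)$. Set
$$h:=\delta\V,\qquad I(\rho):=\iint_{Q_\rho}|h||\psi| .$$
For $R\le\rho<\rho'\le2R$, take $\zeta\in\mathcal C_c^\infty(Q_{\rho'};[0,1])$ equal to $1$ on $Q_\rho$, with
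$$M:=1+\|\zeta\|_{\mathcal C^2}\le C(\rho'-\rho)^{-2}.$$
Below, constants do not depend on $s,\rho,\rho'$.

\begin{proposition}\label{energy}
We have $I(\rho)\le3\|\zeta h\|_*^2+CM^2s^2$.
\end{proposition}
\begin{proof}
Where $h\ne0$, the values $\psi(t,x)$ and $\psi(t+s,x)$ have opposite signs, and $\delta\psi$ has the sign of $h$. Hence
\begin{equation}\label{mono}
I(\rho)\le\iint\zeta^2h\,\delta\psi=\iint\zeta h\,(\zeta\delta\alpha+\zeta\delta\beta).
\end{equation}
Since $\alpha,\beta\in W^{2,1}_{4,\rm loc}$, the increments $\delta\alpha$ and $\delta\beta$ are $O(s)$ in $L^4(Q_{2R})$. So are the increments of the zero-order terms $f/y$ and $\partial_yf+\partial_yj/p$ in \eqref{ab}. With $b:=\n\alpha+\n\alpha(\cdot+s,\cdot)$ we have
$$\delta|\n\alpha|^2=\operatorname{div}(b\,\delta\alpha)-(\operatorname{div}b)\,\delta\alpha,$$
where $b$ is bounded and $\operatorname{div}b$ is bounded in $L^4$. Writing the cut-off term $\n\zeta\cdot\n\delta\alpha$ in divergence form as well, we obtain
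$$(\partial_t-\Delta+1)(\zeta\delta\alpha)=\zeta h+F,\qquad\|F\|_{L^2H^{-1}}\le CMs .$$
Therefore
$$\iint\zeta h\,\zeta\delta\alpha=\|\zeta h\|_*^2+\langle F,G^*(\zeta h)\rangle\le\|\zeta h\|_*^2+CMs\|\zeta h\|_* .$$
The same holds for $\beta$, with $G$ and $G^*$ exchanged. We conclude by Young's inequality.
\end{proof}

\subsection{Third step: The bathtub principle at every scale}
Let $a(t):=(1-t)\1_{(0,1)}(t)$. Fix a radial $\varphi\in\mathcal C_c^\infty(B_1)$ with $\int\varphi=0$ and $\varphi\ne0$. Set
$$a_r(t):=r^{-2}a(t/r^2),\qquad\varphi_r(x):=r^{-d}\varphi(x/r),\qquad\pi_r(t,x):=a_r(t)\varphi_r(x).$$

\begin{lemma}\label{LP}
For $u\in L^2(\R^{1+d})$,
$$\|u\|_*^2\le C\int_0^R\|\pi_r*u\|_2^2\,r\,dr+C\|(1+\partial_t)^{-1}u\|_2^2 .$$
\end{lemma}
This is proved in Appendix \ref{applp}. The next estimate is the core of the article.

\begin{proposition}\label{interp}
There is $C$ such that, for every $\Lambda\ge1+2\sqrt d\,C_0$,
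$$\|\zeta h\|_*^2\le\frac C\Lambda I(\rho')+C\Lambda^2M^2s^2 .$$
\end{proposition}
\begin{proof}
We have
\begin{equation}\label{leib}
\zeta h=\delta(\zeta\V)-(\delta\zeta)\,\V(\cdot+s,\cdot),
\end{equation}
and the last term is bounded by $Ms$. Hence $\|(1+\partial_t)^{-1}(\zeta h)\|_2\le CMs$. It remains to estimate $W_r:=\pi_r*(\zeta h)$, which vanishes outside $Q_{3R}$.

\medskip\noindent\underline{1. The scales $r^2\le s$.}
By \eqref{level2} and Lemma \ref{bath}, $\|\zeta h\|_2^2\le\iint_{Q_{\rho'}}|h|\le CI(\rho')^{1/2}$. Thus
$$\int_0^{\sqrt s}\|W_r\|_2^2\,r\,dr\le Cs\,I(\rho')^{1/2}\le\Lambda^{-1}I(\rho')+C\Lambda s^2 .$$

From now on $r^2>s$. For $z=(t,x)\in Q_{3R}$ let
$$S:=\{x'\in B_r(x):\ |A_{z,r}(x')|\le\Lambda r\}.$$
We split $W_r(z)=W_r'(z)+W_r''(z)$, where $W_r''(z)$ is the part of the convolution integral over $x'\in S$.

\medskip\noindent\underline{2. Control of $W_r'$.}
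For $k\ge0$ let $\lambda_k:=2^k\Lambda r$ and
$$U_k:=Q_r(z)\cap\{\lambda_k<|A_{z,r}|\le2\lambda_k\}.$$
By Lemma \ref{zyg}(i), $\lambda_k/2\le|\n\psi|\le3\lambda_k$ on $U_k$. The set $U_k$ is covered by the $2d$ convex sets $Q_r(z)\cap\{\pm A_{z,r}\cdot e_i\ge\lambda_k/\sqrt d\}$. On each of them $\pm\partial_i\psi\ge\lambda_k/(2\sqrt d)$. Integrating along lines parallel to $e_i$, we find
$$|U_k\cap\{|\psi|\le\e\}|\le Cr^{d+1}\e/\lambda_k\qquad\text{for all }\e>0 .$$
Lemma \ref{bath} then gives
$$m_k^2:=\Big(\iint_{U_k}\zeta|h|\Big)^2\le\frac{Cr^d}{2^k\Lambda}\iint_{U_k}\zeta|h||\psi| .$$
We have $|W_r'(z)|\le Cr^{-d-2}\sum_km_k$ and $(\sum_km_k)^2\le C\sum_k2^{k/2}m_k^2$. Since $2^{-k}\le3\Lambda r/|\n\psi|$ on $U_k$,
$$r^2|W_r'(z)|^2\le\frac C\Lambda\fint_{Q_r(z)}\Big(\frac{\Lambda r}{|\n\psi|}\Big)^{1/2}\1_{\{\Lambda r\le2|\n\psi|\}}\,\zeta|h||\psi| .$$
Integrate in $z$, and then with respect to $dr/r$. At each point the integral of the weight is at most $2\sqrt2$, so
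\begin{equation}\label{reg}
\int_{\sqrt s}^R\|W_r'\|_{L^2(Q_{3R})}^2\,r\,dr\le\frac C\Lambda I(\rho').
\end{equation}

\medskip\noindent\underline{3. A bound on $W_r''$.}
The set $S$ lies in a slab of width $C\Lambda r/|DA_{z,r}|$, so $|S|\le C\Lambda r^d/H_r(z)$. It does not depend on time. In $W_r''(z)$ we can therefore move the increment $\delta$ from $\V$ onto $\pi_r(z-\cdot)\zeta$. This function has variation at most $CMr^{-d-2}$ in time. We get
$$|W_r''(z)|\le X_r(z):=CM\Lambda\,\frac s{r^2}\,\frac{\1_{\{S\ne\emptyset\}}}{H_r(z)} .$$

\medskip\noindent\underline{4. A second bound on $W_r$.}
The function $\varphi$ is radial with zero mean, so $|\varphi_r*\zeta(t',\cdot)|\le CMr^2$. Subtract from $\V(t',\cdot)$ its mean on $B_r(x)$ and use the Poincar\'e inequality. For almost every $t'$,
$$|\varphi_r*(\zeta\V)(t',x)|\le Cr^{1-d}\,|\n\V(t',\cdot)|(B_r(x))+CMr^2 .$$
The function $\delta a_r$ is supported in $[-r^2,r^2]$ and has $L^1$ norm at most $Cs/r^2$. By \eqref{leib},
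\begin{gather*}
|W_r(z)|\le Y_r(z)+CMs,\\
Y_r(z):=Cr^{1-d}\int|\delta a_r(t-t')|\,\1_{\{|x-x'|<r\}}\,d|\n\V|(z').
\end{gather*}

\medskip\noindent\underline{5. Combining the two bounds.}
We have shown that $|W_r|\le|W_r'|+\min(X_r,Y_r)+CMs$. Hence
\begin{equation}\label{comb}
|W_r|^2\le3|W_r'|^2+3X_rY_r+CM^2s^2\quad\text{ on }Q_{3R}.
\end{equation}
Suppose that $X_r(z)\ne0$ and that $z'$ contributes to $Y_r(z)$. Then $\dd(z,z')<2r$. By Lemma \ref{zyg}, $H_r(z')\le CH_r(z)$ and $|\n\psi(z')|\le C\Lambda rH_r(z')$. Integrating first in $z$, we obtain
$$\iint_{Q_{3R}}X_rY_r\,dz\le CM\Lambda\,\frac{s^2}{r^3}\int_{Q_{5R}}\frac{\1_{\{|\n\psi|\le C\Lambda rH_r\}}}{H_r}\,d|\n\V| .$$
By Proposition \ref{pack}, the integral of this quantity against $r\,dr$ is at most $CM\Lambda^2s^2$. Together with \eqref{reg}, \eqref{comb} and Lemma \ref{LP}, this proves the proposition.
\end{proof}

\subsection{Step 4: Proof of Theorem \ref{T2}}
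\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\Lambda$ large. Propositions \ref{energy} and \ref{interp} give
$$I(\rho)\le2^{-5}I(\rho')+C(\rho'-\rho)^{-4}s^2,\qquad R\le\rho<\rho'\le2R .$$
We iterate along $\rho_n=(2-2^{-n})R$. Since $I(2R)$ is finite, we obtain $I(R)\le Cs^2$. By \eqref{level2} and Lemma \ref{bath},
$$\iint_{Q_R}|\V(t+s,x)-\V(t,x)|\,dt\,dx\le CI(R)^{1/2}\le Cs .$$
Hence $\partial_t\V$ is a finite measure on $Q_R$. As $z_0$ is arbitrary, this and \eqref{space} give $\1_E\in BV_{\rm loc}(\Q)$. The bound on $N$ follows by slicing \cite{AFP}.

For Dirichlet conditions, $yp$ tends to $0$ at $\partial\O$, uniformly for $t\in[t_1,t_2]$. Since $\mu>0$, the sets $\{yp(t,\cdot)\ge\mu\}$ stay in a fixed compact subset of $\O$, and we may take $\omega=\O$.
\end{proof}

\begin{remark}[The instantaneous constraint]\label{instant}
Take Dirichlet conditions, and let $\V$ be optimal under the constraint $\int_\O\V(t,\cdot)=V_0$ for a.e.\ $t$. Then \eqref{first} holds with a multiplier $\mu(t)$, locally bounded away from $0$ and $\infty$. \emph{If \eqref{level} holds with this multiplier}, then Theorem \ref{T2} holds as well.

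Indeed, the constancy of $\mu$ was used in this section only for the equality in \eqref{mono}. Locally in time, $\V$ vanishes outside a fixed compact set $K'\subset\O$. Use nested time slabs in place of the balls $Q_\rho$, with cut-offs independent of $x$ on $K'$. Since $\int_\O h(t,\cdot)=0$, the extra term $\iint\zeta^2h\,\delta\log\mu$ vanishes.
\end{remark}

\section{Proof of Theorem \ref{T3}}\label{S3}
\begin{proof}[Proof of Theorem \ref{T3}]
We keep the notation of Section \ref{S2}. It is enough to study the compact set $\Si':=\Si\cap\overline{Q_R}$.

\medskip\noindent\textbf{1. The dimension bound.}
For $z\in\Si'$ and $\gamma<1$, we have $|\psi|\le C_\gamma r^{1+\gamma}$ on $Q_r(z)$. By \eqref{level2}, there are at most $Cr^{\gamma-1-d}$ disjoint balls of radius $r$ centred on $\Si'$. So $\Si'$ has parabolic dimension at most $d$, and its projection on the time axis has dimension at most $d/2$. This settles the case $d=1$.

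\medskip\noindent\textbf{2. A measure on the singular set.}
Let $d\ge2$. Suppose, for a contradiction, that the set of times with $\mathcal H^{d-2}(\Si'(t))>0$ is not negligible. Consider the pairs $(t,\lambda)$ in which $\lambda$ is a measure on $\Si'(t)$, of mass at least $1/n$, with $\lambda(B_r(x))\le r^{d-2}$ for all open balls. These pairs form a compact set for the weak-$*$ topology. By Frostman's lemma \cite{Mattila}, its projection on the time axis has positive measure for some $n$. Choose a Borel selection $t\mapsto\nu_t$ on this projection. Then $\nu:=dt\otimes\nu_t$ is a non-zero finite measure on $\Si'$, and
\begin{equation}\label{frost}
\nu\big((t-\tau,t+\tau)\times B_r(x)\big)\le2\tau r^{d-2}.
\end{equation}

\medskip\noindent\textbf{3. Quadratic growth at $\nu$-almost every point.}
For $z\in\Si'$ set
$$m_r(z):=r^{-d-1}|\n\V|(Q_r(z)),\qquad\Theta_r(z):=1+\int_r^Rm_\rho(z)\,\frac{d\rho}\rho .$$
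Let $\chi\in\mathcal C_c^\infty(Q_{10R})$ be equal to $1$ on $Q_{9R}$. By \eqref{ab} and Schauder estimates, $\psi-(G+G^*)(\chi\V)$ has bounded derivatives $D^2$ and $\partial_t$ on $Q_{8R}$. Moreover
$$\partial_t(G+G^*)=(\Delta-1)(G-G^*).$$
We put one space derivative on $\chi\V$ and use \eqref{kernel}. This gives, almost everywhere in $Q_{8R}$,
$$|D^2\psi|+|\partial_t\psi|\le C+C\int_{Q_{10R}}\dd(\cdot,z')^{-d-1}\,d|\n\V|(z').$$
The mean of $\dd(\cdot,z')^{-d-1}$ on $Q_r(z)$ is at most $C\max(r,\dd(z,z'))^{-d-1}$. Hence
\begin{equation}\label{hess}
\fint_{Q_r(z)}\big(|D^2\psi|+|\partial_t\psi|\big)\le C\,\Theta_r(z).
\end{equation}
Lemma \ref{zyg}(i) and the Poincar\'e inequality on time slices then give $H_r(z)\le C\Theta_r(z)$. It follows that
$$\log\Theta_0(z)=\int_0^R\frac{m_r(z)}{\Theta_r(z)}\,\frac{dr}r\le C\int_0^R\frac{m_r(z)}{H_r(z)}\,\frac{dr}r .$$
Since $\n\psi(z)=0$, Lemma \ref{zyg} gives $|\n\psi|\le CrH_r$ and $H_r\le CH_r(z)$ on $Q_r(z)$. We integrate against $\nu$, and use Fubini's theorem, \eqref{frost} and Proposition \ref{pack}:
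$$\int\log\Theta_0\,d\nu\le C\int_0^R\int_{Q_{5R}}\frac{\1_{\{|\n\psi|\le CrH_r\}}}{H_r}\,d|\n\V|\,\frac{dr}{r^2}<\infty .$$
So $\Theta_0$ is bounded on a compact set $\Si''\subset\Si'$ with $\nu(\Si'')>0$. We replace $\nu$ by its restriction to $\Si''$.

For $z\in\Si''$ we now have $|\n\psi|\le Cr$ on $Q_r(z)$. By \eqref{hess}, the spatial mean of $\psi$ in this cylinder varies by at most $Cr^2$ in time. As $\psi(z)=0$,
\begin{equation}\label{quad}
|\psi|\le C_1r^2\ \text{ on }Q_r(z),\qquad\text{for all }z\in\Si'',\ r\le R .
\end{equation}

\medskip\noindent\textbf{4. The energy of $\nu$ is finite.}
Convolve $\nu$ in space with $\1_{B_r}/|B_r|$. The result has density at most $Cr^{-2}$ by \eqref{frost}, and it is carried by $\{|\psi|\le C_1r^2\}$ by \eqref{quad}. It is thus at most $C\sigma_\e$ for $\e=C_1r^2$. In the limit, $\nu\le C\sigma$. The kernel $\G$ is non-negative and lower semicontinuous, so the bound on $\|\cdot\|_*$ in \eqref{level2} gives
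\begin{equation}\label{finite}
\iint\G(z-z')\,d\nu(z)\,d\nu(z')<\infty .
\end{equation}

\medskip\noindent\textbf{5. The energy of $\nu$ is infinite.}
Partition $\R^{1+d}$ into cells of duration $r^2$ and side $r$, with $r$ small. By \eqref{quad} and \eqref{level2}, at most $Cr^{-d}$ cells meet $\Si''$. By the Cauchy--Schwarz inequality, the pairs $(z,z')$ which lie in a common cell have $\nu\otimes\nu$ measure at least $cr^d$. By \eqref{frost}, those among them with $|t-t'|\le\kappa r^2$ have measure at most $C\kappa r^d$.

Fix $\kappa$ small. By symmetry, the set
$$\{\kappa r^2<t-t'<r^2,\ |x-x'|\le\sqrt d\,r\}$$
has measure at least $cr^d/4$. On it $\G(z-z')\ge c_\kappa r^{-d}$. These sets are disjoint for $r=\kappa^n$, so the integral in \eqref{finite} diverges. This contradiction proves the second assertion.

\medskip
Finally, for Dirichlet conditions, $\{\psi=0\}\cap([t_1,t_2]\times\O)$ is compact. The set of times with $\Si(t)=\emptyset$ is therefore open. At such a time $\partial E(t)$ is a compact $\mathcal C^{1,\gamma}$ hypersurface.
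\end{proof}

\section{Conclusion}
For increasing criteria, optimality alone gives time-dependent bilinear controls a locally finite perimeter in space-time. Three questions remain open. The first is whether \eqref{level}, or a substitute for it, holds under the instantaneous constraint, where Lemma \ref{reservoir} is not available. The second is whether the perimeter stays finite up to $t=0$ and $t=T$. The third is whether, in the plane, the singular times are locally finite in number.

\appendix
\section{Proof of technical results}
\subsection{Proof of Lemma \ref{zyg}}\label{appz}
By \eqref{ab} and a cut-off, $\alpha=GF$ on $Q_{9R}$, with $F$ bounded and compactly supported. Write $F=F_1+F_2$, where $F_1=F\1_{Q_{12r}(z)}$. By \eqref{kernel}, on $Q_{3r}(z)$,
$$|\n GF_1|\le Cr,\qquad|D^2\n GF_2|+|\partial_t\n GF_2|\le C/r .$$
So $\n\alpha$ is within $Cr$ of the first-order Taylor polynomial in $x$ of $\n GF_2$ at $z$. The same holds for $\beta$, with $G^*$. The projection which defines $A_{z,r}$ is bounded on $L^\infty$, with a norm independent of $r$. This proves (i).

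Two affine maps which differ by $O(r)$ on a ball of radius $r$ have slopes which differ by $O(1)$. Hence $|H_r(z)-H_r(z')|\le C$ if $\dd(z,z')<2r$. For the same reason $|H_r(z)-H_{r'}(z)|\le C$ if $r/2\le r'\le r$. By iteration, $|H_r(z)-H_{r'}(z)|\le C(1+\log(r/r'))$ in general. Since $H\ge1$, this gives (ii).

Under the assumption of (iii), $|A_{z,r}|\le Lr+3rH_r(z)$ on $B_{2r}(x)$. We conclude by (i) and (ii).\qed

\subsection{Proof of Lemma \ref{LP}}\label{applp}
We have
$$\int a(t)e^{-i\tau t}\,dt=\frac{1-\cos\tau}{\tau^2}-i\,\frac{\tau-\sin\tau}{\tau^2}.$$
This function has no real zero, and its modulus is at least $c/(1+|\tau|)$. Since $\varphi$ is radial and non-zero, $|\hat\varphi|\ge c$ on an annulus $0<\kappa_1\le|\xi|\le\kappa_2$. For $|\xi|\ge\kappa_2/R$, integration over $\kappa_1\le r|\xi|\le\kappa_2$ gives
$$\int_0^R|\hat a(r^2\tau)|^2\,|\hat\varphi(r\xi)|^2\,r\,dr\ge\frac{c\,|\xi|^2}{|\xi|^4+\tau^2}.$$
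In this range the right-hand side is comparable to the symbol of $\|\cdot\|_*^2$. For $|\xi|\le\kappa_2/R$, that symbol is at most $C/(1+\tau^2)$. We conclude by Plancherel's theorem.\qed

\subsection{The example of Remark \ref{sharp}}\label{example}
Take Neumann conditions, $f=g=0$, $j=y$, $y_0=1$ and $T\le1/5$. Let $t_0=V_0T/|\O|$ and $\V=\1_{\{t<t_0\}}$. Then $y$ and $p$ depend only on $t$, with $1\le y\le e^T$, $p\le Te^T$ and $(yp)'=-y$.

Let $h$ be feasible with zero integral, and let $D:=\iint|h||t-t_0|$. Here \eqref{exp} has no remainder, and $\iint h\,yp\le-D$. Moreover \eqref{duh} holds with $C=e^{2T}$. The heat semigroup is symmetric and $|h|\le1$, so
\begin{align*}
\Big|\iint hpw\Big|&\le Te^{3T}\iint_{\{|t'-t_0|\le|t-t_0|\}}\big\langle|h(t)|,e^{|t-t'|\Delta_\O}|h(t')|\big\rangle\,dt'\,dt\\
&\le2Te^{3T}D\le\tfrac34D .
\end{align*}
Thus $\V$ is the unique maximiser, and $\Si=\{t_0\}\times\O$.

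\begin{thebibliography}{99}
\bibitem{ATL} A. Alvino, G. Trombetti, P.-L. Lions. Comparison results for elliptic and parabolic equations via Schwarz symmetrization. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990).
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{CGPT} M. Caponigro, R. Ghezzi, B. Piccoli, E. Tr\'elat. Regularization of chattering phenomena via bounded variation controls. \emph{IEEE Trans. Automat. Control} 63 (2018).
\bibitem{CKK} E. Casas, F. Kruse, K. Kunisch. Optimal control of semilinear parabolic equations by BV-functions. \emph{SIAM J. Control Optim.} 55 (2017).
\bibitem{CWW} E. Casas, D. Wachsmuth, G. Wachsmuth. Second-order analysis and numerical approximation for bang-bang bilinear control problems. \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{CKT} S. Chanillo, C. E. Kenig, T. To. Regularity of the minimizers in the composite membrane problem in $\R^2$. \emph{J. Funct. Anal.} 255 (2008).
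\bibitem{CSV} E. Cinti, J. Serra, E. Valdinoci. Quantitative flatness results and $BV$-estimates for stable nonlocal minimal surfaces. \emph{J. Differential Geom.} 112 (2019).
\bibitem{Davies} E. B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{DH} K. Deckelnick, M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. \emph{Comput. Optim. Appl.} 51 (2012).
\bibitem{FMP} L. Ferreri, I. Mazari-Fouquer, R. Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694 (2026).
\bibitem{Fuller} A. T. Fuller. Study of an optimum non-linear control system. \emph{J. Electronics Control} 15 (1963).
\bibitem{Kupka} I. Kupka. The ubiquity of Fuller's phenomenon. In \emph{Nonlinear Controllability and Optimal Control}, Dekker, 1990.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva. \emph{Linear and Quasilinear Equations of Parabolic Type}. American Mathematical Society, 1968.
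\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{M1} I. Mazari. The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions. \emph{J. Funct. Anal.} 284 (2023); arXiv:2111.04796.
\bibitem{M2} I. Mazari-Fouquer. Existence of optimal shapes in parabolic bilinear optimal control problems. \emph{Arch. Ration. Mech. Anal.} 248 (2024).
\bibitem{MNP} I. Mazari, G. Nadin, Y. Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. \emph{Comm. Partial Differential Equations} 47 (2022); arXiv:2105.10169.
\bibitem{MRB} I. Mazari, D. Ruiz-Balet. Quantitative stability for eigenvalues of Schr\"odinger operator, Quantitative bathtub principle \& Application to the turnpike property for a bilinear optimal control problem. arXiv:2010.10798 (2020).
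\bibitem{MW} R. Monneau, G. S. Weiss. An unstable elliptic free boundary problem arising in solid combustion. \emph{Duke Math. J.} 136 (2007).
\bibitem{WW} G. Wachsmuth, D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011).
\bibitem{ZB} M. I. Zelikin, V. F. Borisov. \emph{Theory of Chattering Control}. Birkh\"auser, 1994.
\end{thebibliography}
\end{document}
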